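# Stochastic Integer Programming: Sampling Error and the Arithmetic of the Recourse Matrix

Claude

*Autonomous unpublished manuscript*

We study sample average approximations of two-stage stochastic mixed-integer programs in which only right-hand sides are random, and ask how the sampling error depends on the individual recourse matrix. The second stage may have two-sided constraints and an emergency option at a fixed price. To every real recourse matrix we assign a number $d$, the largest size of a dissociated set of its lattice width directions. For recourse costs in $[0,1]$ and $n\ge d$ samples, the worst-case expected error of the optimal value lies between $\sqrt{d/n}$ and $\sqrt{d\log(2d)/n}$, up to factors that depend only on the number of rows. With at most two integer variables, the lower bound is the exact order. Up to logarithms, no decision rule and no uniformly valid confidence interval does better in the worst case. We also characterize the real matrices for which the central limit theorem holds for all such programs with square-integrable costs, and give a bounded example with the coefficient $\sqrt2$ in which sampling is inconsistent.

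*Key words:* stochastic programming; mixed-integer recourse; sample average approximation; Donsker class; lattice width; continued fraction; dissociated set; confidence interval

*MSC subject classification:* Primary: 90C15; secondary: 90C11, 60F17, 11H06, 62C20

## 1. Introduction

A two-stage stochastic program is usually solved after replacing its probability distribution $P$ by the empirical measure $P_n$ of $n$ independent samples. One then needs to know how far the optimal value $v(P_n)$ is from the true value $v(P)$. If the second stage has integer variables, the theory customarily assumes that the recourse matrix $W$ is rational. This assumption comes from deterministic integer programming, where it ensures that optima are attained (Meyer [13]). It is natural to ask whether it has any statistical meaning. Does the sampling error depend on the arithmetic of $W$, and if so, through which quantity?

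For mixed-integer recourse, consistency and rates of convergence are studied in Schultz [20], Pflug et al. [16], and Rachev and Römisch [18]. Eichhorn and Römisch [4] prove that the integrands form a Donsker class if $W$ is rational and the data are bounded. They deduce a limit theorem for $\sqrt n(v(P_n)-v(P))$ and three kinds of resampling intervals. Krätschmer [10] extends the limit theorem to risk averse models. Both works split the integrands into finitely many pieces, whose number depends on $W$ and on the ranges of the data. Vapnik–Chervonenkis (VC) bounds are used in Lam and Li [11] for feasibility and in Nguyen et al. [15] for o-minimal integrands. Cheng et al. [3] find sharp sample sizes for Lipschitz and smooth objectives with integer decisions. Closest on the combinatorial side are Nguyen and Pak [14]. They bound the largest VC dimension of short Presburger formulas from above and below by powers of the encoding length, using continued fractions for the lower bound. None of these results determines the error for a given matrix.

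In this paper, we do so up to a logarithm, for programs with random right-hand sides. We fix a real matrix $W$ and let everything else vary: the first stage, the costs, the price of an emergency option, the lower and upper right-hand sides, and their distribution. Let $e_n(W)$ be the largest expected error of $v(P_n)$ when the recourse costs lie in $[0,1]$. We define a lattice invariant $d=d(W)$ and prove that

$$C^{-1}\min\Big\{1,\sqrt{d/n}\Big\}\le e_n(W)\le C\min\Big\{1,\sqrt{d\log(2d)/n}\Big\},\tag{1}$$

where $C$ depends only on the number of rows of $W$. With at most two integer variables the logarithm can be omitted. For rational $W$ with two integer variables, $d$ is comparable to the length of a continued fraction, so the required sample size is proportional to a running time of Euclid's algorithm.

The upper bound rests on a rounding theorem related to those of Kannan [8] and Eisenbrand and Shmonin [5]. Those theorems concern rational matrices and count in terms of the encoding length. Here the matrix is real, and we use the additive relations among the rounding directions. The lower bound uses Riesz products, a classical tool for dissociated sets (see Pisier [17]).

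The model and the invariant are introduced in §2. Upper bounds are derived in §3. In §4 we prove (1) and a necessary and sufficient condition on $W$ for the central limit theorem. In §5 we treat arbitrary confidence intervals and decision rules. Finally, §6 contains examples, including one which shows that rationality cannot be removed from the results of [4].

## 2. Framework

Let $W\in\mathbb R^{r\times s}$, let $1\le p\le s$, and put $Y:=\mathbb Z^p\times\mathbb R^{s-p}$. We split $y=(\hat y,\bar y)$ and $W=(\widehat W,\overline W)$ accordingly. To allow two-sided constraints, we set $A:=\binom{W}{-W}$. The second-stage value is

$$\phi(b):=\min\big\{\kappa,\ \inf\{q'y: Ay\le b,\ y\in Y\}\big\},\qquad b\in(\mathbb R\cup\{\infty\})^{2r},$$

where $q\in\mathbb R^s$, and $\kappa\in\mathbb R\cup\{\infty\}$ is the price of an emergency option. For a distribution $Q$ on a Borel subset $\Xi$ of a Euclidean space, we consider

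$$v(Q):=\inf\{c'x+Qf_x: x\in X\},\qquad f_x(\xi):=\phi(h(\xi)-Tx).\tag{2}$$

Here $Qf:=\int f\,dQ$, the set $X\subset\mathbb R^m$ is nonempty and compact, $h$ is Borel measurable, and the matrix $T$ is not random. We assume throughout that

(i) $W$ has rank $s$;

(ii) the class $\mathcal F:=\{f_x:x\in X\}$ has a finite Borel envelope that is square-integrable under the true distribution $P$.

The program is called *normalized* if $0\le f_x\le1$ for all $x\in X$. We put

$$e_n(W):=\sup E|v(P_n)-v(P)|,$$

the supremum being taken over all normalized programs with the given $W$ and $p$. The letter $C$ denotes positive constants that depend only on $r$ and may change from line to line. Note that $p\le s\le r$.

**Remark 2.1.** The standard model with equations and nonnegative variables is the case $\kappa=\infty$, with the sign constraints listed among the rows of $W$. Then (i) holds automatically. The sets $\{\phi<t\}$ are countable unions of closed sets, so $f_x(\xi)$ is jointly Borel measurable. Hence all suprema over Borel sets of decisions that occur below are measurable after completion of the probability space.

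We now eliminate the continuous variables. Let $B$ be a set of $s-p$ rows for which $\overline W_B$ is nonsingular. The solutions of $W_By=0$ are the vectors

$$J_Bz:=(z,-\overline W_B^{-1}\widehat W_Bz),\qquad z\in\mathbb R^p,$$

and the matrix $WJ_B$ has rank $p$. A *frame* of $W$ is a nonsingular $p\times p$ submatrix $F$ of one of the matrices $WJ_B$. In the pure integer case, the frames are just the nonsingular $p\times p$ submatrices of $W$. There are at most $4^r$ frames. The *boxes* of $F$ are the sets

$$K_F(\sigma):=\{z\in\mathbb R^p:|Fz|\le\sigma\},\qquad \sigma\in(0,\infty)^p,$$

with absolute values taken componentwise. Every box has the form $\{\hat y: y\in\mathbb R^s,\ Ay\le b\}$. Indeed, take the bounds $0$ for the rows in $B$, the bounds $\pm\sigma$ for the rows of $F$, and large finite bounds for the others.

The width of a compact set $K$ along $\lambda$ is $w(K,\lambda):=\max_K\lambda'z-\min_K\lambda'z$. A minimizer over $\lambda\in\mathbb Z^p\setminus\{0\}$ is called a *width direction* of $K$. These are the directions on which Lenstra-type algorithms branch. If $g_1,\dots,g_p$ are the columns of $F^{-1}$, then

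$$w(K_F(\sigma),\lambda)=2\sum_{j=1}^p\sigma_j|g_j'\lambda|.\tag{3}$$

We shall use the flatness theorem (see [5, Theorem 2.1]): there is an integer $\omega=\omega(p)$ such that every convex body of width at least $\omega$ along all $\lambda\in\mathbb Z^p\setminus\{0\}$ contains an integer point.

**Definition 2.1.** Let $\Lambda_F$ be the set of all width directions of boxes of $F$, and let $\Lambda:=\bigcup_F\Lambda_F$. A set of vectors is *dissociated* if it satisfies no nontrivial finite linear relation with coefficients in $\{-1,0,1\}$. The *branching dimension* $d=d(W)\in\mathbb N\cup\{\infty\}$ is the supremum of the sizes of the dissociated subsets of $\Lambda$.

For $p=1$ we have $\Lambda=\{\pm1\}$ and $d=1$. Note also that vectors $\lambda_1,\lambda_2,\dots$ are dissociated if some $g$ satisfies $|g'\lambda_{k+1}|>2|g'\lambda_k|>0$ for all $k$.

## 3. Upper bounds for the objectives

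In this section we assume $d<\infty$ and bound the VC dimension of $\mathcal F$. We start by counting the width directions. The dyadic classification used here and the reflection argument in Proposition 3.1 go back to work on vertices of integer hulls, such as Hayes and Larman [7].

**Lemma 3.1.** *We have $d\le\#\Lambda\le Cd^{p-1}$.*

*Proof.* The first inequality is clear. Fix a frame $F$, and call $\lfloor\log_2|g_j'\lambda|\rfloor\in\mathbb Z\cup\{-\infty\}$ the $j$th level of $\lambda\in\Lambda_F$. For each $j$, at most $2d$ finite levels occur. Otherwise $d+1$ of them would have the same parity and would give a dissociated set. Replacing levels by their ranks maps $\Lambda_F$ into $\{0,\dots,2d\}^p$.

Suppose that $\lambda\ne\mu$ have the same ranks, and that $g_j'\lambda$ and $g_j'\mu$ have the same sign for every $j$. By (3), the width of every box along $\lambda-\mu$ is then smaller than along $\lambda$, which is impossible. Thus each rank vector belongs to at most $2^p$ directions. Again by (3), no rank vector is strictly smaller than another in all coordinates. So every line parallel to $(1,\dots,1)$ contains at most one of them, and $\#\Lambda_F\le2^pp(2d+1)^{p-1}$. $\square$

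The next two lemmas are proved in the appendix.

**Lemma 3.2.** *If $K_F(\sigma)\cap\mathbb Z^p=\{0\}$, there are $\lambda_1,\dots,\lambda_p\in\Lambda_F$ with $1\le|\det(\lambda_1,\dots,\lambda_p)|\le C$ and $w(K_F(\sigma),\lambda_k)\le C$ for all $k$.*

**Lemma 3.3.** *Let $b\in\mathbb R^{2r}$ and $t\in\mathbb R$. If $R:=\{\hat y:y\in\mathbb R^s,\ Ay\le b,\ q'y\le t\}$ is nonempty and contains no integer point, then $w(R,\lambda)\le C$ for some $\lambda\in\Lambda$.*

Call a linear map $L:\mathbb R^{2r}\to\mathbb R^p$ *basic* if $Lb$ consists of the first $p$ coordinates of $A_I^{-1}b_I$, for a set $I$ of $s$ linearly independent rows of $A$. There are at most $C$ basic maps. We show that optimal integer decisions can be found by rounding basic solutions along $\Lambda$.

**Proposition 3.1.** *There is an integer $C_0=C_0(r)$ with the following property. Let $b\in\mathbb R^{2r}$, and let $y$ be an extreme point of $\operatorname{conv}\{y\in Y:Ay\le b\}$. Then there are a basic map $L$ and a $p\times p$ matrix $U$ with rows in $\Lambda$ such that*

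$$1\le|\det U|\le C_0,\qquad \|U(\hat y-Lb)\|_\infty\le C_0.$$

*Proof.* Let $\rho_i\ge0$ be the distance of $W_iy$ from the nearer of its two bounds. The vector $\bar y$ is a vertex of the polytope obtained by fixing $\hat y$. Hence there is a set $B$ with $\overline W_B$ nonsingular and $\rho_B=0$.

No nonzero $z\in\mathbb Z^p$ satisfies $|WJ_Bz|\le\rho$, since both points $y\pm J_Bz$ would then be feasible. By compactness, this remains true if $\rho$ is replaced by a slightly larger positive vector $\sigma$. Choose a set $N$ of $p$ rows of $\operatorname{diag}(\sigma)^{-1}WJ_B$ with largest absolute determinant, and let $F:=W_NJ_B$. By Cramer's rule, every row of the scaled matrix is a combination of the chosen rows with coefficients in $[-1,1]$. Thus

$$K:=K_F(\sigma_N/p)\subset\{z:|WJ_Bz|\le\sigma\}.$$

Let the rows of $U$ be the directions that Lemma 3.2 provides for $K$.

The rows of $W$ in $B\cup N$ are linearly independent. Let $y^0$ be the point at which each of them attains the bound nearer to its value at $y$. Then $\hat y^0=Lb$ for a basic map $L$. Moreover, $W_B(y-y^0)=0$, so $|F(\hat y-\hat y^0)|=\rho_N$. Therefore $\hat y-Lb\in pK$, which gives the assertion. $\square$

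Let $V$ be the largest number of pairs $(\xi_i,t_i)$ for which the statements "$f_x(\xi_i)\le t_i$" take all combinations of truth values as $x$ varies. This is the VC dimension of the subgraphs of $\mathcal F$.

**Theorem 3.1.** *If $d<\infty$, every program (2) satisfies $V\le Cd\log(2d)$. If moreover $p\le2$, then $V\le Cd$.*

*Proof.* As in Goldberg and Jerrum [6], we count sign patterns. We use the standard fact that $k$ affine functions on $\mathbb R^\nu$ have at most $\sum_{j\le\nu}2^j\binom kj\le(6+6k/\nu)^\nu$ sign vectors. The proof has three parts.

(a) *Reduction to bounded systems.* Suppose that $N$ pairs admit all combinations. Put $b_i:=h(\xi_i)$, and select one vector $a=Tx$ for each combination. Necessarily $t_i<\kappa$. After a slight increase of the $t_i$, the $i$th statement is equivalent, for the selected vectors, to the solvability of

$$y\in Y,\qquad Ay\le b_i-a,\qquad q'y\le t_i.\tag{4}$$

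Only finitely many solutions are involved, so infinite entries of $b_i$ can be replaced by large numbers. It suffices to bound the number of solvability patterns of these $N$ systems as $a$ ranges over $\mathbb R^{2r}$.

By Fourier–Motzkin elimination of $\bar y$, system (4) is solvable if and only if a polytope

$$R_i(a)=\{z\in\mathbb R^p:Mz\le\beta_i-M_0a\}$$

contains an integer point. The matrices $M$ and $M_0$ have at most $C$ rows and do not depend on $i$.

(b) *The general bound.* If (4) is solvable, it is solved by an extreme point as in Proposition 3.1. Thus it is solvable if and only if one of the candidates

$$z=U^{-1}\big(\lfloor UL(b_i-a)\rfloor+e\big),\qquad e\in\mathbb Z^p,\ \|e\|_\infty\le C_0+1,$$

is integral and lies in $R_i(a)$. Here $L$ is basic, and $U$ has rows in $\Lambda$ and $1\le|\det U|\le C_0$. For each $i$ there are at most $C(\#\Lambda)^p$ candidates.

Let $\lambda_1,\dots,\lambda_d$ be a largest dissociated subset of $\Lambda$. By maximality, each $\lambda\in\Lambda$ has a representation $\lambda=\sum_k\varepsilon_k\lambda_k$ with $\varepsilon_k\in\{-1,0,1\}$, and we fix one. Put $H:=C_0!$, and let $\theta_{L,k}\in[0,H)$ be the residue of $\lambda_k'La$ modulo $H$. Then

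$$\theta_{L,\lambda}:=\sum_k\varepsilon_k\theta_{L,k}\equiv\lambda'La\pmod H,\qquad|\theta_{L,\lambda}|\le dH.$$

Collect these numbers for the rows of $U$ in a vector $\theta_{L,U}$. The candidate becomes

$$z=U^{-1}\big(\lfloor ULb_i-\theta_{L,U}\rfloor+e\big)-\big(La-U^{-1}\theta_{L,U}\big).\tag{5}$$

The last bracket lies in $HU^{-1}\mathbb Z^p\subset\mathbb Z^p$.

Regard $a$ and the residues $\theta_{L,k}$ as one point of $\mathbb R^\nu$, where $\nu\le Cd$. All the integers $\lfloor\lambda'Lb_i-\theta_{L,\lambda}\rfloor$ are determined by the signs of at most $CNd\,\#\Lambda$ affine functions of this point. Once they are fixed, (5) tells us which candidates are integral, and every candidate is an affine function on $\mathbb R^\nu$. The solvability pattern is then determined by the signs of at most $CN(\#\Lambda)^p$ further affine functions. By Lemma 3.1,

$$2^N\le\big(6+Cd^{p^2}N/\nu\big)^{2\nu}.$$

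This gives $N/\nu\le C\log(2d)$. In particular, the case $p=1$ is settled.

(c) *Two integer variables.* Let $p=2$ and $\ell:=\#\Lambda\le Cd$. Let $C_1$ be the constant of Lemma 3.3. The vertices of $R_i(a)$ are among the at most $C$ basic points $M_I^{-1}(\beta_i-M_0a)_I$. The signs of at most $CN\ell$ affine functions of $a$ determine which basic points are feasible, and which of the inequalities $w(R_i(a),\lambda)\le C_1$, $\lambda\in\Lambda$, hold. This divides $\mathbb R^{2r}$ into at most $(CN\ell)^{2r}$ cells.

Fix a cell. By Lemma 3.3, for each $i$ either solvability is constant on the cell, or we can assign to $i$ a direction $\lambda\in\Lambda$ with $w(R_i(a),\lambda)\le C_1$ throughout the cell. Consider the $N_\lambda$ indices assigned to one direction $\lambda$. Width directions are primitive, so after a unimodular change of coordinates we may assume $\lambda=(1,0)$. If $R_i(a)$ contains an integer point, pass to the lowest one on the same vertical line. It has the form

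$$z_1=\lfloor u_1\rfloor+e,\qquad z_2=\big\lceil\big((\beta_i-M_0a)_j-M_{j1}z_1\big)/M_{j2}\big\rceil,$$

where $u$ is a basic point, $e$ is an integer with $|e|\le C_1+1$, and $M_{j2}<0$. Testing all these points takes at most $C$ linear operations, roundings, and comparisons. The sequence of operations is the same for all $N_\lambda$ indices.

Each input of this computation has the form $\alpha_i+\psi(a)$, and linear operations preserve this form. For roundings, write $\{\cdot\}$ for the fractional part and use

$$\lfloor\alpha_i+\psi(a)\rfloor=\lfloor\alpha_i+\{\psi(a)\}\rfloor+\lfloor\psi(a)\rfloor.$$

The vector of the first summands takes at most $N_\lambda+1$ values. So the form is restored after splitting the current set of vectors $a$ into at most $N_\lambda+1$ parts. A comparison likewise has at most $N_\lambda+1$ joint outcomes. These indices therefore show at most $(N_\lambda+1)^C$ patterns. Altogether,

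$$2^N\le(CN\ell)^{2r}\prod_{\lambda\in\Lambda}(N_\lambda+1)^C\le(CN\ell)^{2r}(1+N/\ell)^{C\ell},$$

and hence $N\le C\ell$. $\square$

A suitably measurable class with finite $V$ and a square-integrable envelope is $P$-Donsker. If it is bounded by one, the expectation of $\|P_n-P\|_{\mathcal F}:=\sup_{f\in\mathcal F}|P_nf-Pf|$ is at most a universal multiple of $\sqrt{(V+1)/n}$ (van der Vaart and Wellner [22, Theorems 2.5.2, 2.6.7, and 2.14.1]). With Remark 2.1 this yields:

**Corollary 3.1.** *If $d<\infty$, then $\mathcal F$ is $P$-Donsker. For normalized programs, $E\|P_n-P\|_{\mathcal F}\le C\sqrt{d\log(2d)/n}$, and the logarithm can be omitted if $p\le2$.*

## 4. Lower bounds and limit theorem for the optimal values

We now drop the assumption $d<\infty$ and build a program from any finite or infinite dissociated sequence $\lambda_1,\lambda_2,\dots$ in $\Lambda$. Choose boxes $K_k$ with width directions $\lambda_k$, scaled so that

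$$1/4\le w(K_k,\lambda_k)\le1/3.$$

We regard $S_k:=K_k+\mathbb Z^p$ as a symmetric subset of the torus $\mathbb R^p/\mathbb Z^p$. By the flatness theorem, $4\omega K_k+\mathbb Z^p=\mathbb R^p$. Since $4\omega K_k$ is a union of $(4\omega)^p$ translates of $K_k$, we get $\operatorname{vol}S_k\ge(4\omega)^{-p}$. Furthermore, $|\lambda_k'z|\le1/6$ on $K_k$, and so

$$\gamma_k:=\int_{S_k}\cos(2\pi\lambda_k'z)\,dz\ \ge\ \gamma:=\tfrac12(4\omega)^{-p}.\tag{6}$$

Let $\xi=(k,\theta)$, where the label $k$ has probabilities $\pi_k$ and $\theta$ is independent of $k$ and uniform on $[0,1]^p$. Write $K_k=\{\hat y:Ay\le b_k\}$, and set

$$X=[0,1]^p,\quad c=0,\quad q=0,\quad\kappa=1,\quad Tx=A(x,0),\quad h(\xi)=b_k+T\theta.$$

We call this normalized program the *test program*. Its integrands are

$$f_x(k,\theta)=1-\chi_{S_k}(x-\theta),$$

where $\chi$ denotes the indicator function. Every decision has the expected cost $v(P)=1-\sum_k\pi_k\operatorname{vol}S_k$.

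**Proposition 4.1.** *The test program satisfies*

$$v(P)-Ev(P_n)\ge\frac{\gamma}{\sqrt2}\sum_k\frac{\pi_k}{\sqrt{1+n\pi_k}}.\tag{7}$$

*If the dissociated sequence is infinite and $0<\varepsilon_n\to0$, the probabilities can be chosen so that $(v(P)-v(P_n))/\varepsilon_n\to\infty$ in probability.*

*Proof.* Condition on the labels of the sample $(k_i,\theta_i)$, and let $n_k$ be the frequency of the label $k$. For $n_k>0$, write

$$\sum_{i:k_i=k}e^{2\pi\mathrm i\lambda_k'\theta_i}=\rho_ke^{2\pi\mathrm i\tau_k},\qquad R_k(x):=1+\cos2\pi(\lambda_k'x-\tau_k),$$

with $\rho_k\ge0$. The Riesz product $\prod_kR_k$ is nonnegative. It has integral one, because by dissociativity every nonconstant term of its expansion has nonzero frequencies. Hence

$$1-v(P_n)\ge\frac1n\sum_{i=1}^n\int_X\chi_{S_{k_i}}(x-\theta_i)\prod_kR_k(x)\,dx.$$

Each phase $\tau_k$ is uniformly distributed, so $R_k(x)$ has conditional mean one. Groups with different labels are conditionally independent. On taking the conditional expectation of the $i$th term, all factors with $k\ne k_i$ therefore disappear. By the symmetry of $S_k$,

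$$\sum_{i:k_i=k}\int_X\chi_{S_k}(x-\theta_i)R_k(x)\,dx=n_k\operatorname{vol}S_k+\gamma_k\rho_k.$$

Setting $\rho_k=0$ if $n_k=0$, we obtain $v(P)-Ev(P_n)\ge(\gamma/n)\sum_kE\rho_k$.

Now $E\rho_k^2=n\pi_k$ and $E\rho_k^4=E(2n_k^2-n_k)\le2n\pi_k(1+n\pi_k)$. Hölder's inequality gives $E\rho_k\ge(E\rho_k^2)^{3/2}(E\rho_k^4)^{-1/2}$, and (7) follows.

For the last assertion we may assume $\varepsilon_n\ge n^{-1/2}$. If $\pi_k$ is nonincreasing, then $\pi_k\le1/k$, so the right-hand side of (7) is at least $(\gamma/2)\sum_{k\ge n}\pi_k$. Choose integers $D_1<D_2<\cdots$ with $\varepsilon_n\le4^{-j}$ for $n>D_j/2$. Let $(\pi_k)$ be the mixture, with weights $2^{-j}$, of the uniform distributions on $\{1,\dots,D_j\}$. For $D_j/2<n\le D_{j+1}/2$ we have $\sum_{k\ge n}\pi_k\ge2^{-j-2}$. Thus $(v(P)-Ev(P_n))/\varepsilon_n\to\infty$.

Changing one observation changes $v(P_n)$ by at most $1/n$, so its variance is at most $1/n$ by the Efron–Stein inequality. Chebyshev's inequality completes the proof. $\square$

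We can now state the main result.

**Theorem 4.1.** *For every real matrix $W$ of full column rank and every $n$,*

$$C^{-1}\min\Big\{1,\sqrt{d/n}\Big\}\le e_n(W)\le C\min\Big\{1,\sqrt{d\log(2d)/n}\Big\},$$

*where $d=d(W)$ and $C$ depends only on the number of rows. If $p\le2$, the logarithm can be omitted.*

*Proof.* For normalized programs, $|v(P_n)-v(P)|\le\|P_n-P\|_{\mathcal F}\le1$. So the upper bounds follow from Corollary 3.1. For any integer $D\le d$, take $D$ dissociated directions and $\pi_k=1/D$. Then (7) gives $e_n(W)\ge\gamma\sqrt{D/(2D+2n)}$. $\square$

The same estimates show how much rationality the limit theorem needs.

**Theorem 4.2.** *For a real matrix $W$ of full column rank, the following are equivalent.*

*(i) Every row of every frame is a real multiple of an integer vector.*

*(ii) $d(W)<\infty$.*

*(iii) For every program (2) with matrix $W$ and a square-integrable envelope, $\mathcal F$ is $P$-Donsker.*

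*(iv) For every normalized program with matrix $W$, the sequence $\sqrt n(v(P_n)-v(P))$ is bounded in probability.*

*If these conditions hold, then for every program as in (iii),*

$$\sqrt n(v(P_n)-v(P))\rightsquigarrow\lim_{\varepsilon\downarrow0}\inf\{G_Pf_x:x\in X,\ c'x+Pf_x\le v(P)+\varepsilon\},\tag{8}$$

*where $G_P$ is the $P$-Brownian bridge. If they fail, there are normalized programs whose error exceeds any prescribed null sequence in the sense of Proposition 4.1.*

*Proof.* By Lemma 3.1, condition (ii) means that $\Lambda$ is finite.

Assume (i). Scaling the rows of a frame $F$ does not change its family of boxes, so we may take $F$ integral. By (3), the width of $K_F(\sigma)$ along the $j$th row of $F$ is $2\sigma_j$. Hence every $\lambda\in\Lambda_F$ satisfies $|g_j'\lambda|\le1$ for all $j$, and $\Lambda_F$ is finite.

Conversely, let $\Lambda_F$ be finite and fix $k$. By Minkowski's convex body theorem, the minimum of $|g_k'\lambda|+M\sum_{j\ne k}|g_j'\lambda|$ over nonzero integer vectors is $O(M^{1-1/p})$ as $M\to\infty$. The minimizers belong to the finite set $\Lambda_F$. For large $M$ they are therefore orthogonal to all $g_j$ with $j\ne k$, that is, parallel to the $k$th row of $F$. This proves (i).

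Corollary 3.1 shows that (ii) implies (iii). The Donsker property gives (8), and hence (iv), by the delta method for the infimal value map on $\ell^\infty(X)$ (Eichhorn and Römisch [4, Theorem 4.1 and Proposition 4.1]). Finally, if $\Lambda$ is infinite, an infinite dissociated sequence can be chosen greedily, since each step excludes only finitely many vectors. Proposition 4.1 then gives the last assertion and contradicts (iv). $\square$

**Remark 4.1.** No bound in terms of $W$ alone is possible if $T$ is random. Take $W=(1)$, $q=0$, $\kappa=1$, and the constraint $|y-2^k(x-\theta)|\le1/6$. The proof of (7) applies unchanged to $\lambda_k=2^k$ and $S_k=\{z:\operatorname{dist}(2^kz,\mathbb Z)\le1/6\}$, although $d(W)=1$.

## 5. Confidence intervals and decisions

Let $d<\infty$ and let the program be normalized. By Corollary 3.1 and the bounded differences inequality,

$$\|P_n-P\|_{\mathcal F}\le\Delta_n:=C\sqrt{\big(d\log(2d)+\log(1/\alpha)\big)/n}$$

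with probability at least $1-\alpha$. On this event, the interval $v(P_n)\pm\Delta_n$ covers $v(P)$, and every empirical solution is $2\Delta_n$-optimal. One might hope that bias correction or resampling could remove the dependence on $d$. In the worst case it cannot.

We use Assouad's method (see Tsybakov [21]) and the moment matching method of Lepski et al. [12] and Cai and Low [1]. The latter is needed in the following form, proved in the appendix.

**Lemma 5.1.** *For $M\ge1$ and $\nu\in\mathbb N$, there are symmetric probability measures $\mu_0,\mu_1$ on $[-1,1]$ with equal moments up to order $2\nu$ and*

$$\int|u|\,d\mu_1-M\int|u|\,d\mu_0\ge\eta:=\frac1{20\nu(M+1)}.$$

**Theorem 5.1.** *Let $D:=\min\{d(W),n\}$. Consider a test program built from $D$ dissociated directions, with an unknown distribution $Q$ of $\xi$ and $n$ samples from it.*

*(i) For every decision rule $\hat x$ there is a $Q$ with $E[Qf_{\hat x}]-v(Q)\ge C^{-1}\sqrt{D/n}$.*

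*(ii) Every confidence interval that covers $v(Q)$ with probability at least $0.9$ for all $Q$ has, for some $Q$, expected length at least $C^{-1}\sqrt{D/n}\big/\log(2D)$.*

*Proof.* (a) *A family of distributions.* Let $P$ be as in §4 with $\pi_k=1/D$, and put $\psi_k(x):=\cos2\pi\lambda_k'x$. For $u\in[-1,1]^D$ and $0<\delta\le1/2$, let $P^u$ have uniform labels and the conditional density $1+\delta u_k\psi_k(\theta)$. Then

$$P^uf_x=v(P)-\frac\delta D\sum_k\gamma_ku_k\psi_k(x).\tag{9}$$

Let $\varepsilon_k\in\{-1,1\}$ be a sign of $u_k$, and consider the probability density $R:=\prod_j(1+\varepsilon_j\psi_j/4)$. For fixed $k$, the integrals $m_J:=\int\psi_k\prod_{j\in J}\psi_j$ are nonnegative, and their sum is $\int\psi_k\prod_j(1+\psi_j)\le1$. For $\#J\le1$ they vanish, except for $m_{\{k\}}=1/2$. Hence $\int\varepsilon_k\psi_kR\ge1/8-1/16$. Integrating (9) against $R$ gives the first of the inequalities

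$$\frac\delta{16D}\sum_k\gamma_k|u_k|\le v(P)-v(P^u)\le\frac\delta D\sum_k|u_k|.\tag{10}$$

The second follows directly from (9).

(b) *Decisions.* Let $\delta:=\sqrt{D/n}/64$, and draw $u$ uniformly from $\{-1,1\}^D$. If two sign vectors differ in one coordinate, the Kullback–Leibler divergence of the corresponding distributions is at most their chi-square divergence, which is at most $4\delta^2/D$. By Pinsker's inequality, the laws of the samples have total variation distance at most $\delta\sqrt{2n/D}\le1/32$. Thus $E[u_k\psi_k(\hat x)]\le1/32$. By (9) and (10), the expected optimality gap, averaged over $u$, is at least $\gamma\delta/32$.

(c) *Intervals.* Suppose first that $D$ exceeds a sufficiently large constant. Put

$$\delta:=\tfrac12\sqrt{D/n},\qquad M:=16/\gamma,\qquad\nu:=\lceil\log_2D\rceil.$$

Draw the coordinates of $u$ independently, either all from $\mu_0$ or all from $\mu_1$, and let $m_0:=\int|u|\,d\mu_0$. By (10) and Chebyshev's inequality, we have with probability at least $0.95$

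$$v(P)-v(P^u)\le\delta\Big(m_0+\frac{\eta}{4M}\Big)\quad\text{and}\quad v(P)-v(P^u)\ge\delta\Big(m_0+\frac{3\eta}{4M}\Big),\tag{11}$$

in the first and the second case, respectively.

We compare the two resulting mixture laws of the sample. Given the labels, the $D$ groups are independent under both. The two densities of group $k$ differ by

$$\sum_{j>2\nu}\delta^j\Big(\int u^j\,d(\mu_1-\mu_0)\Big)\sum_{\#J=j}\ \prod_{i\in J}\psi_k(\theta_i),$$

where $J$ runs over subsets of the group. The moment differences are at most one in absolute value. The products are orthogonal and bounded by one, so the innermost sum has $L_1$-norm at most $\binom{n_k}j^{1/2}$. Also $E\binom{n_k}j\le(n/D)^j$. Hence the mixtures have total variation distance at most

$$D\sum_{j>2\nu}2^{-j}\le1/D\le0.05.$$

Under the first mixture, the interval therefore meets both ranges of optimal values described in (11) with probability at least $0.65$. Its length is then at least $\delta\eta/(2M)$, as required.

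For bounded $D$, compare $u=0$ with $u=(1,\dots,1)$ and take $\delta:=n^{-1/2}/10$. By Pinsker's inequality, the laws of the samples have distance at most $0.05$. By (10), the optimal values differ by at least $\gamma\delta/16$. The same argument applies. $\square$

## 6. Examples

### 6.1. Two integer variables

Let $p=2$ and let $W$ be rational. Neither scaling the rows of a frame $F$ nor a unimodular change of variables affects $\#\Lambda_F$. By these operations we bring each frame into the form

$$\begin{pmatrix}1&0\\\alpha&-1\end{pmatrix},\qquad\alpha\in\mathbb Q\cap[0,1).$$

Let $\ell_F$ be the number of convergents of the continued fraction of $\alpha$, and put $\ell(W):=\max_F\ell_F$.

**Corollary 6.1.** *For rational $W$ with $p=2$, the error $e_n(W)$ equals $\min\{1,\sqrt{\ell(W)/n}\}$ up to factors depending only on $r$.*

*Proof.* By Lemma 3.1 and Theorem 4.1, it suffices to show that $\ell_F-2\le\#\Lambda_F\le2\ell_F+6$. The width along $\lambda=(-i,j)$ is $2\sigma_1|j\alpha-i|+2\sigma_2|j|$. At most six width directions have $|j|\le1$. If $\lambda$ is a width direction with $j\ge2$, then $i/j$ is a best approximation of the second kind, and hence a convergent (Khinchin [9, Theorem 16]). This gives the upper bound.

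Of any two consecutive convergents, one satisfies $j|j\alpha-i|\le1/2$ [9, Theorem 18]. If $i/j\ne\alpha$ is such a convergent, take $\sigma_1=1/|j\alpha-i|$ and $\sigma_2=1/j$. The lattice of the vectors $(\sigma_1g_1'\mu,\sigma_2g_2'\mu)$, $\mu\in\mathbb Z^2$, has determinant at least $2$, and the image of $\lambda$ has coordinates $\pm1$. Every lattice vector independent of it thus has $\ell_1$-norm at least $2$. So $\pm\lambda\in\Lambda_F$, which gives the lower bound. $\square$

For instance, let $\varphi_k$ denote the Fibonacci numbers. The matrices

$$\begin{pmatrix}1&0\\1&-\varphi_{k+1}\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}1&0\\\varphi_k&-\varphi_{k+1}\end{pmatrix}$$

have the same determinant and the same largest absolute entry. For $n\ge k$, their worst-case errors are of order $\sqrt{1/n}$ and $\sqrt{k/n}$, respectively.

### 6.2. An irrational coefficient with bounded data

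The test programs behind Theorem 4.2 may have unbounded right-hand sides. This can be avoided by letting the second stage generate the large bounds itself. For $t\in[-1,1]^2\times[0,1]$, let $\tilde\phi(t)$ be the least $z\in\mathbb Z_+$ for which some $y\in\mathbb Z^4$ satisfies

$$\begin{aligned}
|(y_1-t_1)+\sqrt2\,(y_2-t_2)|&\le t_3/5+3z,\\
|(y_1-t_1)-\sqrt2\,(y_2-t_2)|&\le(y_3-\sqrt2\,y_4)/5+3z,\\
|y_3+\sqrt2\,y_4-t_3|&\le z.
\end{aligned}$$

The point $y=0$, $z=1$ is always feasible. So the minimum is attained and $\tilde\phi\in\{0,1\}$. After splitting free variables and adding slacks, this is a second stage in the standard form of [4]. It has relatively complete recourse, and zero is dual feasible. Both programs below have no first-stage cost and satisfy all hypotheses of [4] except rationality. As in the examples of [4], $\Xi$ is a polytope containing the support. Put $\beta:=3-2\sqrt2$.

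**Proposition 6.1.** *(i) Let $X=[0,1]^2$, $\Xi=[0,1]^3$, and $f_x(\xi)=\tilde\phi(x_1-\xi_1,x_2-\xi_2,\xi_3)$. For every sequence $0<\varepsilon_n\to0$ there is a $P$ with $(v(P)-v(P_n))/\varepsilon_n\to\infty$ in probability.*

*(ii) Let $X=\{0\}\cup\{\beta^k:k\ge0\}$, let $P$ be uniform on $\Xi=[0,1]^2$, and let $f_x(\xi)=\tilde\phi(\xi_1,\xi_2,x)$. Then $v(P)=1-\sqrt2/25$, but almost surely $v(P_n)=0$ for all $n$.*

*Proof.* Set

$$F:=\begin{pmatrix}1&\sqrt2\\1&-\sqrt2\end{pmatrix},\qquad U:=\begin{pmatrix}3&-4\\-2&3\end{pmatrix},\qquad K_k:=K_F(\beta^k/5,\beta^{-k}/5).$$

The matrix $U$ is unimodular and $FU=\operatorname{diag}(\beta,\beta^{-1})F$, so $K_k=U^kK_0$. If $t_3=\beta^k$ and $z=0$, the third constraint has exactly one integer solution. Conjugation in $\mathbb Z[\sqrt2]$ shows that it satisfies $y_3-\sqrt2y_4=\beta^{-k}$. Hence

$$\tilde\phi(t_1,t_2,\beta^k)=1-\chi_{S_k}(t_1,t_2),\qquad S_k:=K_k+\mathbb Z^2.$$

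Similarly, $\tilde\phi(t_1,t_2,0)=1$ unless $(t_1,t_2)\in\mathbb Z^2$.

(i) By (3), $w(K_0,\lambda)=\frac25\max\{|\lambda_1|,|\lambda_2|/\sqrt2\}$. Thus $K_k$ has the width direction $\lambda_k'=(0,1)U^{-k}$, with width $\sqrt2/5\in[1/4,1/3]$. These directions are dissociated because $g_1'\lambda_k=\beta^{-k}/(2\sqrt2)$. Let $(\xi_1,\xi_2)$ be uniform, and let $\xi_3$ independently equal $\beta^k$ with probability $\pi_k$. We obtain the integrands of a test program for $F$, and Proposition 4.1 applies.

(ii) The box $K_0$ lies in $(-1/2,1/2)^2$ and has area $\sqrt2/25$. So every $S_k$ has this volume, which gives $v(P)$. A toral automorphism is ergodic if none of its eigenvalues is a root of unity (Walters [23, Chapter 1]). This applies to $\operatorname{diag}(U^{-1},\dots,U^{-1})$ on $(\mathbb R^2/\mathbb Z^2)^n$. Almost surely, the orbit of the sample therefore visits $S_0\times\dots\times S_0$. For the corresponding $k$, all $n$ sample points lie in $S_k$, and the decision $x=\beta^k$ has empirical cost zero. $\square$

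In case (ii), almost surely every distribution on finitely many sample points has optimal value zero. The classical bootstrap, extended bootstrap, and subsampling intervals of [4] thus all reduce to $\{0\}$, while $v(P)>0.94$.

## 7. Conclusions

For two-stage programs with random right-hand sides, costs in $[0,1]$, and a recourse matrix with a fixed number of rows, the worst-case sampling error is determined up to a logarithm by the branching dimension. The same quantity governs the best possible decisions and uniformly valid confidence intervals, again up to logarithms. Its finiteness is the exact form of rationality under which the central limit theorem holds for all programs of the class.

We have not decided whether the logarithm in Theorem 4.1 is needed for three or more integer variables, and the bounds for confidence intervals also leave a logarithmic gap. The constants produced by our proofs grow rapidly with the number of rows, and we have not tried to optimize them.

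## Appendix: Proofs

**Proof of Lemma 3.2.** (a) We first enlarge the box, following the argument of Davenport's lemma (see Schmidt [19, Chapter IV]). Let $\Gamma:=\operatorname{diag}(\sigma)^{-1}F\mathbb Z^p$ and $V_0:=\{0\}$. Successively choose $v^i\in\Gamma\setminus V_{i-1}$ with least maximum norm $\mu_i$, and let $V_i$ be the span of $v^1,\dots,v^i$. Then $1\le\mu_1\le\dots\le\mu_p$ and $\det\Gamma\le p!\prod_i\mu_i$.

We renumber the coordinates in steps $i=p-1,\dots,1$. The first $i+1$ coordinates satisfy a nontrivial linear relation on $V_i$. Give the index $i+1$ to one with the largest absolute coefficient. Then $|v_{i+1}|\le\sum_{j\le i}|v_j|$ on $V_i$, and later steps preserve this inequality. Consequently,

$$\|v\|_1\le2^{p-i}\sum_{j\le i}|v_j|\qquad(v\in V_i).$$

For $v\in\Gamma\cap(V_i\setminus V_{i-1})$ it follows that $\sum_j|v_j|/\mu_j\ge2^{-p}\|v\|_1/\mu_i\ge2^{-p}$.

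The lattice $\operatorname{diag}(\mu)^{-1}\Gamma$ thus has $\ell_1$-minimum at least $2^{-p}$ and determinant at most $p!$. By Mahler's theorem (Cassels [2, Chapter V]), such lattices form a compact set, and so do their duals. Hence there is a $\delta=\delta(p)>0$ such that the dual lattice

$$\Gamma^*:=\{(\mu_j\sigma_jg_j'\lambda)_{j\le p}:\lambda\in\mathbb Z^p\}$$

has $\ell_1$-minimum at least $\delta$ and determinant in $[\delta,1/\delta]$.

(b) For $M\ge1$ and each $k$, let $u^k$ minimize $|u_k|+M\sum_{j\ne k}|u_j|$ over $\Gamma^*\setminus\{0\}$. By (3), the corresponding integer vector $\lambda_k$ lies in $\Lambda_F$. By Minkowski's theorem, the minimum is at most $\rho:=(p!M^{p-1}/\delta)^{1/p}$. Choose $M=M(p)$ with $\rho/M\le\delta/3$. Then

$$\sum_{j\ne k}|u_j^k|\le\delta/3,\qquad|u_k^k|\ge2\delta/3.$$

So $u^1,\dots,u^p$ form a strictly diagonally dominant matrix and are linearly independent. Finally, $w(K_F(\sigma),\lambda_k)\le2\|u^k\|_1\le2\rho$ and $|\det(\lambda_1,\dots,\lambda_p)|\le\rho^p/\delta$. $\square$

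**Proof of Lemma 3.3.** Increase $t$ and all entries of $b$ slightly. By compactness, $R$ still contains no integer point, and $Q:=\{y\in\mathbb R^s:Ay\le b,\ q'y\le t\}$ now has interior points. Let $y^1$ be its centroid, and let $\rho_i>0$ be the distance of $W_iy^1$ from the nearer bound. Put $Z:=\{y:|Wy|\le\rho\}$. The centroid satisfies $y^1-Q\subset s(Q-y^1)$, and so $Q\subset y^1+sZ$.

Let $y^0$ minimize $q'y$ subject to $Ay\le b$. For $u\in Z$, both points $y^1\pm u$ satisfy $Ay\le b$. Hence $q'y^0\le q'(y^1-u)$, which gives $(y^0+y^1+u)/2\in Q$. Thus $Q$ contains a translate of $Z/2$.

Choose a set $I$ of $s$ rows of $\operatorname{diag}(\rho)^{-1}W$ with largest absolute determinant, and let $u^i$, $i\in I$, be the columns of $W_I^{-1}$. By Cramer's rule, $Z_I:=\sum_{i\in I}[-\rho_i,\rho_i]u^i$ satisfies $Z\subset Z_I\subset sZ$. Next choose a set $N\subset I$ of size $p$ that maximizes $|\det(\rho_i\hat u^i)_{i\in N}|$, and put $K:=\sum_{i\in N}[-\rho_i,\rho_i]\hat u^i$. Again by Cramer's rule, the projection of $Z_I$ to $\mathbb R^p$ lies between $K$ and $sK$.

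For $B:=I\setminus N$, the kernel of $W_B$ is spanned by the $u^i$ with $i\in N$ and projects bijectively onto $\mathbb R^p$. Therefore $\overline W_B$ is nonsingular, and $K=K_F(\rho_N)$ for the frame $F=W_NJ_B$. We have shown that $R$ contains a translate of $K/(2s)$ and lies in a translate of $s^2K$. By the flatness theorem, a width direction $\lambda$ of $K$ satisfies $w(K,\lambda)\le2s\omega$. Hence $w(R,\lambda)\le2s^3\omega$. $\square$

**Proof of Lemma 5.1.** It suffices to find measures on $[0,1]$ with equal even moments and to symmetrize them. By the minimax theorem, the largest attainable value of $\int t\,d\mu_1-M\int t\,d\mu_0$ equals

$$\inf_\psi\Big[\max_{[0,1]}\big(t-\psi(t)\big)+\max_{[0,1]}\big(\psi(t)-Mt\big)\Big],$$

where $\psi$ ranges over the even polynomials of degree at most $2\nu$. Suppose that this is smaller than $\eta$. After adding a constant, some $\psi$ satisfies $t\le\psi(t)\le Mt+\eta$ on $[0,1]$. The odd polynomial $g(t):=(\psi(t)-\psi(0))/t$ then satisfies

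$$1-\eta/t\le g(t)\le M+1\qquad(\eta\le t\le1).$$

Let $G:=\max_{[-1,1]}|g|$. Bernstein's inequality $|g'(t)|\le2\nu G/\sqrt{1-t^2}$ gives $|g(t)|\le4\nu Gt$ on $[0,1/2]$. Since $4\nu\eta<1$, the maximum is attained in $[\eta,1]$, and so $G\le M+1$. But then $1/2\le g(2\eta)\le8\nu\eta(M+1)=2/5$, a contradiction. $\square$
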